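# The Score Matching Threshold of Exponential Series Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An exponential series graphical model [Janofsky, 2015] writes a log density on the unit cube as a sum of polynomials, of degree $m_1$ at the vertices of a graph and of degree $m_2$ in each variable on its edges. Score matching fits such a model without its normalizing constant. We ask how many observations are needed before this estimator exists and is unique. In the Gaussian case the question is equivalent to a problem in generic rigidity, where counting parameters in subgraphs gives the wrong answer.

We show that for series of high degree the count is exactly right. The threshold is $m_1+\lceil m_2^2\rho\rceil$, where $\rho$ is the largest ratio of edges to vertices in a subgraph. This holds for every graph of degeneracy $k$ once $m_2\ge 8k+4$ and $m_1\ge 2m_2+8k$, whatever its size and maximum degree. In that range we also find the rank of the estimating equations at every sample size. The threshold formula holds as well for all $m_1\ge m_2\ge 3d^2$, where $d$ is the number of vertices. For arbitrary $m_1\ge m_2$ it is off by at most $k$ observations, and the same bound holds for every hierarchical polynomial model. The Gaussian case shows that an error of order $k$ can occur.

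# 1 Introduction

A sparse graph allows a joint distribution to be estimated from far fewer observations than there are variables. The most basic measure of this gain is the sample size at which an unpenalized estimator first becomes well defined. It determines which models can be fitted at all, and which selected graphs can be refitted after the penalty is removed. For Gaussian models this number has been studied at length. We study it for the polynomial models used in nonparametric graph estimation.

Let $G=(V,E)$ be a graph on $V=\{1,\dots,d\}$, and let $\phi_1,\phi_2,\dots$ be the nonconstant Legendre polynomials on $[0,1]$. The *exponential series model* with truncation parameters $m_1\ge m_2\ge1$ consists of the densities proportional to $e^{f_\theta}$ on $[0,1]^d$, where

$$
f_\theta(x)=\sum_{i\in V}\sum_{a=1}^{m_1}\theta_i^a\phi_a(x_i)+\sum_{(i,j)\in E}\sum_{a,b=1}^{m_2}\theta_{ij}^{ab}\phi_a(x_i)\phi_b(x_j). \tag{1.1}
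$$

Score matching [Hyvärinen, 2005] estimates $\theta$ by minimizing a convex quadratic. The minimizer exists and is unique exactly when no nonconstant $f_\theta$ has a critical point at every observation. We call the least $n$ for which this holds almost surely the *score matching threshold*, written $\mathrm{smt}(G;m_1,m_2)$.

Each observation supplies one linear equation per vertex. Every subgraph must therefore have at most $n$ parameters per vertex. These equations are evaluated at shared points, and the first example shows that the count can be far from sufficient.

**Example 1.1 (Gaussian statistics).** Let $G$ be complete, with $m_1=2$ and $m_2=1$. The count asks for $n\ge 2+\lceil (d-1)/2\rceil$. However, any $d$ points lie on a hyperplane $\{\ell=0\}$, and $\ell^2$ is critical at all of them. An affine gradient that vanishes at $d+1$ affinely independent points is zero. The threshold is thus $d+1$, about twice the count.

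**Example 1.2 (Nodewise estimation).** The equations at vertex $i$ involve $m_1+m_2^2\deg(i)$ parameters. Solving them separately at each vertex requires $m_1+m_2^2\Delta$ observations, where $\Delta$ is the maximum degree. For a star this grows linearly in $d$, while the count never exceeds $m_1+m_2^2$.

## 1.1 Previous Work

[Janofsky, 2015] applies regularized score matching to the model (1.1). That work notes that the quadratic form can be singular. Its parameter consistency theorem avoids the issue by taking $n$ of the order of $d$ times the number of statistics per edge. [Yu et al., 2019] observe that singularity can leave even the penalized loss unbounded below. For pairwise series, [Fan et al., 2026] note that the form is singular when there are more than $nd$ parameters. They analyze the unpenalized estimator in fixed dimension, when $n$ exceeds the fourth power of the truncation by a logarithmic factor. We know of no work that determines the threshold for these models.

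For Gaussian models the existence question was raised by [Forbes and Lauritzen, 2015]. [Gross and Sullivant, 2018] named the threshold. They showed that, for centered data, it is the least $n$ such that $E$ is independent in the generic rigidity matroid of dimension $n-1$. They also used the double banana graph to show that subgraph counts do not suffice, even after correcting for rigid motions. Related results for maximum likelihood are in [Uhler, 2012] and [Bernstein et al., 2024]. Counts do characterize rigidity when enough generic linear constraints are placed at each vertex [Cruickshank et al., 2020]. The vertex terms in (1.1) play a similar role, but the constraints they give are determined by the sample and are not generic.

Geometrically, the problem concerns sums of tangent spaces of a toric variety. For the space of all polynomials of a given degree, the analogous problem with prescribed values and gradients was solved by [Alexander and Hirschowitz, 1995]. General bounds come from the stationarity argument of [Ådlandsvik, 1987], which [Taveira Blomenhofer and Casarotti, 2023] combine with a group action. Such bounds lose an additive term of the order of the dimension of the variety, here $d$. For a large sparse graph this exceeds the threshold itself.

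This paper makes two contributions, both stated in Section 2.2. The first is a bound whose additive loss is the degeneracy of the graph. The second is an exact formula for exponential series of high degree. Section 2.3 describes the methods, and Appendix A contains the proofs.

## 1.2 Notation and Preliminaries

The observations $X^1,\dots,X^n$ are independent draws from any Lebesgue density on $[0,1]^d$, which need not belong to the model. For $S\subseteq V$, let $E(S)$ be the set of edges inside $S$, and put

$$
\rho=\max_{\emptyset\ne S\subseteq V}\frac{|E(S)|}{|S|}.
$$

The *degeneracy* $k$ is the least integer for which $V$ can be ordered so that each vertex has at most $k$ later neighbors. It satisfies $\rho\le k\le2\rho$ and $k<d$.

A finite set $\mathcal A$ of nonconstant monomials is *hierarchical on $G$* if it contains every nonconstant divisor of each of its members, and any two distinct variables in one of its monomials are adjacent in $G$. We write $F_{\mathcal A}$ for its span, and $D(S)$ for the number of its monomials that use only variables in $S$. Modulo constants, (1.1) is the span of the hierarchical set

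$$
\{x_i^a: i\in V,\ 1\le a\le m_1\}\cup\{x_i^ax_j^b:(i,j)\in E,\ 1\le a,b\le m_2\}, \tag{1.2}
$$

for which $D(S)=m_1|S|+m_2^2|E(S)|$. We use the monomial basis from now on.

Points $x^1,x^2,\dots$ are *generic* if their coordinates are algebraically independent over $\mathbb Q$. The sample is generic with probability one. We use three standard facts.

**(F1)** A matrix of integer polynomials in the points attains its largest rank, over all real points, at generic points. The rank of a limit of matrices is at most the lower limit of their ranks.

**(F2)** On the span of $b$ distinct monomials, evaluation at $n$ generic points has rank $\min\{n,b\}$.

**(F3)** [Rado, 1942; Perfect, 1969] Let $S_1,\dots,S_p$ be nonempty finite subsets of a vector space. The largest rank of a family $s_1\in S_1,\dots,s_p\in S_p$ is

$$
\min_{I\subseteq\{1,\dots,p\}}\Big\{\operatorname{rank}\Big(\bigcup_{l\in I}S_l\Big)+p-|I|\Big\}.
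$$

# 2 The Score Matching Threshold

## 2.1 Score Matching and the Gradient Matrix

Let $w$ be a smooth weight that is positive on $(0,1)$ and vanishes at the endpoints, such as $w(t)=t^2(1-t)^2$. For $f=f_\theta\in F_{\mathcal A}$, the empirical score is

$$
\frac1n\sum_{r=1}^n\sum_{i\in V}\Big\{\tfrac12\,w(x_i)(\partial_if)^2+\partial_i\big(w(x_i)\,\partial_if\big)\Big\}\Big|_{x=X^r}
=\tfrac12\theta^\top\widehat\Gamma\theta+\widehat K^\top\theta .
$$

It has a unique minimizer if and only if $\widehat\Gamma$ is nonsingular. For a sample inside the open cube,

$$
\ker\widehat\Gamma=\{f\in F_{\mathcal A}:\nabla f(X^1)=\dots=\nabla f(X^n)=0\}. \tag{2.1}
$$

The choice of weight is therefore irrelevant here.

Write $\partial^\alpha[x]$ for the row vector $(\partial^\alpha\mu(x))_{\mu\in\mathcal A}$. Then (2.1) is the kernel of the *gradient matrix*, whose rows are $\partial_i[X^r]$ for $i\in V$ and $r\le n$. By (F1), its dimension is almost surely constant. Below the threshold, $\widehat\Gamma$ is singular for every sample.

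## 2.2 Main Results

For an integer $t$, define the largest surplus of parameters over equations,

$$
\delta(t)=\max_{S\subseteq V}\{D(S)-t|S|\}.
$$

The empty set is allowed, so $\delta(t)\ge0$.

### 2.2.1 General Bounds

**Theorem 2.1.** *Let $\mathcal A$ be hierarchical on a graph of degeneracy $k$. For every $n\ge1$, with probability one,*

$$
\delta(n)\le\dim\ker\widehat\Gamma\le\delta(n-k).
$$

For the set (1.2), $\delta(t)=0$ exactly when $t\ge m_1+m_2^2\rho$. This gives the following.

**Corollary 2.2.** *For every graph and all $m_1\ge m_2\ge1$,*

$$
m_1+\lceil m_2^2\rho\rceil\ \le\ \mathrm{smt}(G;m_1,m_2)\ \le\ m_1+\lceil m_2^2\rho\rceil+k .
$$

**Remark 2.3.** Since $k\le2\rho$, the two bounds differ by a factor of at most $1+2/m_2^2$, uniformly over all graphs. In Example 1.1 the threshold exceeds the lower bound by $\lfloor k/2\rfloor$. The additive term is therefore of the right order.

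### 2.2.2 The Exact Threshold

The additive term disappears when the degrees are large compared with $k$.

**Assumption 2.4.** $m_2\ge8k+4$ and $m_1\ge2m_2+8k$.

This assumption involves neither $d$ nor $\Delta$. Over any class of graphs with bounded $\rho$, it eventually holds if $m_2\to\infty$ and $m_1\ge3m_2$.

**Theorem 2.5.** *Under Assumption 2.4, the model (1.1) satisfies, for every $n\ge1$ and with probability one,*

$$
\dim\ker\widehat\Gamma=\max_{S\subseteq V}\big\{m_2^2|E(S)|-(n-m_1)|S|\big\}.
$$

*In particular,*

$$
\mathrm{smt}(G;m_1,m_2)=m_1+\lceil m_2^2\rho\rceil. \tag{2.2}
$$

The next result covers the common choice $m_1=m_2$, at the price of a condition involving $d$.

**Theorem 2.6.** *Formula (2.2) holds for every graph on $d$ vertices whenever $m_1\ge m_2\ge3d^2$.*

**Remark 2.7.** The quantity $\rho$ is computable in polynomial time [Goldberg, 1984]. It equals $1-1/d$ for every tree, so stars and paths have the same threshold in the range of these theorems. It is less than $3$ for every planar graph. For a $\Delta$-regular graph it equals $\Delta/2$, so joint estimation halves the edge term of Example 1.2.

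**Remark 2.8.** All of these statements hold on the single event that the sample is generic. They therefore apply to a graph and truncation parameters chosen from the same data.

### 2.2.3 Maximum Likelihood

As in the Gaussian case [Uhler, 2012; Gross and Sullivant, 2018], the bounds carry over to the likelihood.

**Corollary 2.9.** *The unpenalized maximum likelihood estimator in (1.1) exists with probability one if $n\ge m_1+\lceil m_2^2\rho\rceil+k$. Under the hypothesis of Theorem 2.5 or 2.6, the term $k$ may be omitted.*

## 2.3 Discussion

The proof of Theorem 2.1 shows that once the equations on a set of vertices become linearly dependent, $k$ more observations determine every parameter touching that set. It uses the stationarity and invariance arguments of [Ådlandsvik, 1987] and [Taveira Blomenhofer and Casarotti, 2023]. It also differentiates a linear dependency to obtain a condition on the Hessian, a device that goes back to Terracini (see [Chiantini and Ciliberto, 2002]). The new step is to apply stationarity to only $k+1$ coordinates at a time. This suffices because the Hessian is supported on the graph.

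For the exact results we send a few observations to infinity. Their equations then separate into conditions that can be chosen independently, and these conditions remove the kernel left by the other observations. Specializing part of a point configuration is the strategy of [Alexander and Hirschowitz, 1995], and monomial limits of this kind appear in [Draisma, 2008]. The difficulty here is that no equation may be wasted in any dense subgraph. For Theorem 2.5 we arrange this by dividing the edge parameters between their endpoints in a way that is monotone in a single ordering of the vertices.

# 3 Conclusions

For exponential series of high degree, the number of observations that score matching needs is determined exactly by the densest subgraph. The obstructions found in Gaussian models cost at most $k$ observations in any hierarchical polynomial model, and they vanish in the ranges of Theorems 2.5 and 2.6.

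Several questions remain. We have not optimized the constants, and we do not know whether (2.2) holds for all $m_1\ge m_2\ge2$. For maximum likelihood we have only an upper bound. Finally, our results concern the rank of $\widehat\Gamma$, and they do not bound its smallest eigenvalue near the threshold.

# Appendix A: Proofs for Chapter 2

Fix generic points $x^1,x^2,\dots$, and let $\mathbb K$ be the field generated over $\mathbb Q$ by their coordinates. It is a field of rational functions, so its elements can be differentiated with respect to those coordinates. Gradient matrices have entries in $\mathbb K$, and their ranks over $\mathbb K$ and over $\mathbb R$ agree.

## A.1 General Bounds

Let $\mathcal A$ be hierarchical on a graph of degeneracy at most $k$. For $W\subseteq V$, a *$(W,t)$-dependency* is an array $u=(u_i^r)$ over $\mathbb K$ such that

$$
\sum_{r\le t}\sum_{i\in W}u_i^r\,\partial_i[x^r]=0. \tag{A.1}
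$$

A vertex $i$ *occurs* in $u$ if some $u_i^r\neq0$. Call $W$ *$t$-dependent* if each of its vertices occurs in some $(W,t)$-dependency. By permuting the points, that dependency can be chosen with $u_i^1\ne0$. For any $S\subseteq V$, the set of all vertices that occur in $(S,t)$-dependencies is $t$-dependent.

**Lemma A.1.** *Let $W$ be $n$-dependent, and let $I\subseteq W$ with $1\le|I|\le k+1$. Then every vector in $\mathbb K^I$ equals $(u_i^1)_{i\in I}$ for some $(W,n+k)$-dependency $u$.*

*Proof.* Let $L_t\subseteq\mathbb K^I$ be the space of vectors $(u_i^1)_{i\in I}$ arising from $(W,t)$-dependencies. Then $L_t\subseteq L_{t+1}$, and no coordinate vanishes identically on $L_n$. We show that $L_t=L_{t+1}$, with $t\ge n$, forces $L_t=\mathbb K^I$. Since $\dim L_n\ge1$, the lemma follows.

Suppose $L_t=L_{t+1}$, and consider the reduced echelon basis of this space. As the basis of $L_t$, its entries are rational functions of $x^1,\dots,x^t$. As the basis of $L_{t+1}$, they are symmetric in $x^2,\dots,x^{t+1}$. Hence they depend on $x^1$ alone.

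Because $\mathcal A$ is hierarchical, $F_{\mathcal A}$ is translation invariant modulo constants. Translating all the points by one rational vector therefore leaves the space of dependencies unchanged. The entries of the echelon basis are thus translation invariant functions of $x^1$, so they are constant.

Now double the $i$th coordinate of every point. This substitution preserves $F_{\mathcal A}$. By the chain rule, the dependencies at the new points are the old ones with each $u_i^r$ doubled. Since $L_t$ has a constant basis, it is invariant under doubling its $i$th coordinate. It contains a vector whose $i$th coordinate is nonzero, and subtracting this vector from its image shows that it contains the $i$th unit vector. This holds for every $i\in I$. ∎

**Lemma A.2.** *Let $W$ be $n$-dependent. If $f\in F_{\mathcal A}$ satisfies $\partial_if(x^r)=0$ for all $i\in W$ and $r\le n+k$, then $f$ involves no variable in $W$.*

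*Proof.* Let $R$ be the $\mathbb K$-span of the rows $\partial_i[x^r]$ with $i\in W$ and $r\le n+k$. Differentiating (A.1) with respect to $x_j^1$ shows that every $(W,n+k)$-dependency satisfies

$$
\sum_{i\in W}u_i^1\,\partial_i\partial_j[x^1]\in R. \tag{A.2}
$$

Order $W$ so that each vertex has at most $k$ later neighbors. We show, by induction on $j$ in this order, that $\partial_i\partial_j[x^1]\in R$ for all $i\in W$. For earlier $i$ this is the induction hypothesis. If $i\ne j$ is not adjacent to $j$, the vector is zero. The remaining indices, namely $j$ and its later neighbors, form a set $I$ of size at most $k+1$. By Lemma A.1 we may choose $u^1$ to be any unit vector on $I$, and (A.2) then gives the claim.

By symmetry, $\partial_i\partial_j[x^r]\in R$ for all $i,j\in W$ and $r\le n+k$. By the Leibniz rule, $R$ is closed under entrywise differentiation with respect to each $x_j^r$ with $j\in W$. So $R$ contains $\partial^\alpha[x^r]$ for every nonzero multi-index $\alpha$ supported in $W$.

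Put $U=V\setminus W$ and write $f=\sum_\alpha g_\alpha(x_U)\,x_W^\alpha$. Since $R$ annihilates $f$, the polynomial $f(\,\cdot\,,x_U^r)$ is constant. Thus $g_\alpha(x_U^r)=0$ for all $\alpha\ne0$ and $r\le n+k$.

Fix such an $\alpha$, and an index $i$ with $\alpha_i>0$. Let $Q_i$ be the span of the monomials $\mu(x_U)$ for which $x_i\mu\in\mathcal A$. The hierarchical property gives $g_\alpha\in Q_i$. Take a $(W,n)$-dependency in which $i$ occurs, and apply it to $x_ig$ for $g\in Q_i$. The result is

$$
\sum_{r\le n}u_i^r\,g(x_U^r)=0 .
$$

The $n$ evaluations are therefore dependent on $Q_i$. By (F2) they have rank $\dim Q_i$, and so $g_\alpha=0$. ∎

The next lemma allows the equations on a set $B$ to be discarded. We need $B\ne\emptyset$ only in Section A.3.

**Lemma A.3.** *Fix $B\subseteq V$ and $s\ge1$. Let $K$ be the space of polynomials $f$, in the span of those monomials of $\mathcal A$ that have a variable outside $B$, such that $\partial_if(x^r)=0$ for all $i\notin B$ and $r\le s$. For $S\supseteq B$, put*

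$$
e(S)=D(S)-D(B)-s|S\setminus B| .
$$

*Then there are sets $B\subseteq U\subseteq Z\subseteq V$ such that*

$$
\dim K\le e(Z)+k|Z\setminus B|, \tag{A.3}
$$

$$
\dim K\le e(U)+k|Z\setminus U|, \tag{A.4}
$$

$$
|e(Z)-e(U)|\le k|Z\setminus U|. \tag{A.5}
$$

*Proof.* Let $Z$ consist of $B$ and all variables that appear in some member of $K$. Restricting $\mathcal A$ and $G$ to $Z$ does not change $K$. After this restriction, $K$ is the kernel of a matrix with $D(Z)-D(B)$ columns and with rows $\partial_i[x^r]$, for $i\in Z\setminus B$ and $r\le s$.

The rows with $r\le s-k$ are independent. Otherwise some nonempty subset of $Z\setminus B$ would be $(s-k)$-dependent. By Lemma A.2 its variables would be absent from $K$, contrary to the choice of $Z$. This proves (A.3), which is trivial if $s\le k$.

Let $W$ be the set of vertices that occur in $(Z\setminus B,s)$-dependencies, and put $U=Z\setminus W$. Rows at vertices of $W$ are supported on the $D(Z)-D(U)$ monomials that touch $W$. By Lemma A.2, these rows have rank exactly $D(Z)-D(U)$ when taken at $s+k$ points. They are independent when taken at $s-k$ points. Hence

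$$
(s-k)|W|\le D(Z)-D(U)\le(s+k)|W|,
$$

which is (A.5).

At $s$ points, the rows at $W$ have rank at least $D(Z)-D(U)-k|W|$. The other $s|U\setminus B|$ rows take part in no dependency, so each raises the rank by one. This gives (A.4). ∎

*Proof of Theorem 2.1.* The polynomials using only the variables in $S$ form a space of dimension $D(S)$, on which at most $n|S|$ rows are nonzero. This gives the lower bound. For the upper bound, take $B=\emptyset$ and $s=n$ in (A.3):

$$
\dim\ker\widehat\Gamma\le D(Z)-(n-k)|Z|\le\delta(n-k). \qquad ∎
$$

## A.2 The Exact Rank

From now on we write $m=m_2$. In this section, put $N=n-m_1$. The following lemma divides the parameters of each edge between its endpoints. Its first two conclusions are a fractional form of the orientation theorem of [Hakimi, 1965].

**Lemma A.4.** *Let $N\ge0$. After relabeling the vertices, there are numbers $\pi_{ij}\ge0$, indexed by ordered pairs of adjacent vertices, such that:*

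1. *$\pi_{ij}+\pi_{ji}\le m^2$ for each edge, and $\sum_j\pi_{ij}\le N$ for each vertex $i$;*
2. *$\sum_{(i,j)\in E}(m^2-\pi_{ij}-\pi_{ji})=\delta(n)$;*
3. *for each $i$, the value $\pi_{ij}$ is nondecreasing in the neighbor $j$.*

*Proof.* Consider a network that sends up to $m^2$ units from a source to each edge, any amount from an edge to its endpoints, and up to $N$ units from each vertex to a sink. Its minimum cut has value

$$
\min_S\{N|S|+m^2(|E|-|E(S)|)\}=m^2|E|-\delta(n).
$$

So conditions 1 and 2 are feasible. Among the feasible arrays, take the minimizer of $\sum\pi_{ij}^2$.

The constraints are linear, so Lagrange multipliers exist for the vertex constraints and for condition 2. Hence there are real numbers $h_i$ such that $\pi$ minimizes $\sum(\pi_{ij}-h_i)^2$, subject only to $\pi\ge0$ and $\pi_{ij}+\pi_{ji}\le m^2$. This problem separates over edges. Its solution is $\pi_{ij}=(h_i-\lambda_{ij})_+$, where $\lambda_{ij}$ is the least $\lambda\ge0$ with

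$$
(h_i-\lambda)_++(h_j-\lambda)_+\le m^2 .
$$

For fixed $i$, the value $\lambda_{ij}$ is nondecreasing in $h_j$. Labeling the vertices so that $h_1\ge\dots\ge h_d$ gives condition 3. ∎

*Proof of Theorem 2.5.* By Theorem 2.1, it suffices to show that the kernel has dimension at most $\delta(n)$. An isolated vertex contributes $(m_1-n)_+$ to both sides. We may therefore assume that there are none, so that $k\ge1$ and $m\ge12$.

We may also assume that $N\ge4k$. Indeed, every set $T$ of vertices touches at least $|T|/2$ edges, so $S=V$ attains $\delta(n)$ whenever $N\le m^2/2$. The result for $N=4k$ thus says that all rows are independent. They then remain independent for smaller $n$, which is the claim for those $n$.

**Step 1: Choosing one edge at each vertex.** Take $\pi$ from Lemma A.4, and let $\sigma(i)$ be the largest neighbor of $i$. Call $i$ *active* if $\pi_{i\sigma(i)}\ge m$, and *passive* otherwise. By condition 3, a passive vertex $i$ has $\pi_{ij}<m$ for every neighbor $j$.

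Since $i$ is a neighbor of $\sigma(i)$, we have $\sigma(\sigma(i))\ge i$. On a cycle of $\sigma$, the map $\sigma^2$ is a permutation with this property, so it is the identity. All cycles therefore have length two. Hence we can color the vertices red and blue so that $i$ and $\sigma(i)$ always differ in color.

For $f\in F_{\mathcal A}$, write $\theta_j^a$ and $\theta_{ij}^{ab}$ for its monomial coefficients, and put

$$
g_i(t)=\sum_{a=1}^m\theta_{i\sigma(i)}^{am}\,t^a. \tag{A.6}
$$

**Step 2: Sending $8k$ points to infinity.** Keep $s=n-8k$ generic points. Replace the others by points $y^1,\dots,y^{8k}$ depending on a parameter $\tau\to\infty$. Coordinate $i$ is *finite* in $y^r$ if $i$ is active and either $i$ is red and $r\le4k$, or $i$ is blue and $r>4k$. Set

$$
y_i^r=\begin{cases}t_i^r&\text{if $i$ is finite in $y^r$},\\ r\,\tau^{v_i}&\text{otherwise},\end{cases}
\qquad v_i=1+\frac{i}{3md}.
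$$

The constants $t_i^r$ will be chosen in Step 3.

A vertex $j$ is infinite in $c_j$ of these points, where $c_j=4k$ if $j$ is active and $c_j=8k$ if $j$ is passive. At each such point,

$$
y_j^r\,\partial_jf(y^r)=\sum_{a=m_1-c_j+1}^{m_1}a\,\theta_j^a\,r^a\tau^{av_j}+O\big(\tau^{(m_1-c_j)v_j}+\tau^{2m+2/3}\big).
$$

The $c_j\times c_j$ matrix $(r^a)$ is a Vandermonde matrix with rescaled rows, so it is invertible. Every index in the sum satisfies $a\ge m_1-8k+1\ge2m+1$. After applying the inverse matrix and rescaling, these rows therefore converge to the functionals $\theta_j^a$ for $m_1-c_j<a\le m_1$.

If $i$ is finite in $y^r$, then $\sigma(i)$ is infinite in $y^r$, and it has the largest exponent $v_j$ among the neighbors of $i$. Hence

$$
(y_{\sigma(i)}^r)^{-m}\,\partial_if(y^r)\longrightarrow g_i'(t_i^r).
$$

Let $\mathcal A_0$ be the set (1.2) with the top $c_j$ powers of each $x_j$ deleted. Let $K_0$ be the kernel of its gradient matrix at the $s$ generic points. By (F1), for every choice of the $t_i^r$,

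$$
\dim\ker\widehat\Gamma\le\dim\{f\in K_0: g_i'(t_i^r)=0\text{ whenever $i$ is finite in $y^r$}\}. \tag{A.7}
$$

**Step 3: Choosing the finite coordinates.** Each condition in (A.7) has its own parameter $t_i^r$, and each active vertex has $4k$ such conditions. As $t$ ranges over $\{1,\dots,m\}$, the functionals $g_i'(t)$ span the coefficients of $g_i$.

For a partition of the active vertices into sets $M$ and $P$, let

$$
K_M=\{f\in K_0:g_i=0\text{ for all }i\in M\}.
$$

Apply (F3) in the dual of $K_0$. The smallest possible value of the right side of (A.7) is at most $\max_M\{\dim K_M-4k|P|\}$. It remains to prove that, for every partition,

$$
\dim K_M\le\delta(n)+4k|P|. \tag{A.8}
$$

**Step 4: Proof of (A.8).** The space $K_M$ is the kernel at $s$ generic points for the set $\mathcal A_M$, obtained from $\mathcal A_0$ by deleting $x_i^ax_{\sigma(i)}^m$ for all $i\in M$ and $1\le a\le m$. This set is hierarchical, and it retains at least $(m-1)^2$ monomials on each edge.

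Apply Lemma A.3 to $\mathcal A_M$ with $B=\emptyset$, and put $W=Z\setminus U$. Inequalities (A.4) and (A.5) give

$$
2\dim K_M\le e(U)+e(Z)+3k|W|. \tag{A.9}
$$

Define $\pi'$ from $\pi$ by subtracting $m-1$ from $\pi_{i\sigma(i)}$ for each $i\in M$. Then $\pi'\ge0$. The number of monomials of $\mathcal A_M$ on the edge $(i,j)$ is at most

$$
\pi'_{ij}+\pi'_{ji}+(m^2-\pi_{ij}-\pi_{ji}).
$$

By condition 2 of Lemma A.4,

$$
e(S)\le\delta(n)+\sum_{i\in S}\varepsilon_i(S),\qquad
\varepsilon_i(S)=m_1-c_i-s+\sum_{j\in S}\pi'_{ij},
$$

where $\pi'_{ij}=0$ for nonadjacent pairs. Recall that $s=m_1+N-8k$, and write $\deg_S(i)$ for the number of neighbors of $i$ in $S$. Then

$$
\varepsilon_i(S)\le
\begin{cases}
4k,& i\in P,\\
4k-(m-1)\le-4k,& i\in M,\\
\min\{0,\ m\deg_S(i)-N\},& i\text{ passive}.
\end{cases}
$$

Substituting in (A.9) gives

$$
2\dim K_M\le2\delta(n)+8k|U\cap P|+\sum_{i\in W}\big(\varepsilon_i(Z)+3k\big). \tag{A.10}
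$$

Since $N\ge4k$, we have $\min\{0,z\}\le(4k/N)z$ for all real $z$. In all three cases, therefore,

$$
\varepsilon_i(Z)+3k\le8k\,\mathbf 1\{i\in P\}-k+\frac{4km}{N}\deg_Z(i). \tag{A.11}
$$

By (A.5), at most $(s+k)|W|$ of the monomials on $Z$ touch $W$. At least $(m_1-8k)|W|=(s-N)|W|$ of these are powers of a single variable. So at most $(N+k)|W|/(m-1)^2$ edges inside $Z$ touch $W$, and

$$
\frac{4km}{N}\sum_{i\in W}\deg_Z(i)\le\frac{8m(N+k)}{N(m-1)^2}\,k|W|\le\frac{10m}{(m-1)^2}\,k|W|\le k|W|.
$$

The last step uses $m\ge12$. Summing (A.11) over $W$ and inserting the result in (A.10) gives

$$
2\dim K_M\le2\delta(n)+8k|Z\cap P|,
$$

which proves (A.8). ∎

## A.3 Arbitrary Vertex Truncation

*Proof of Theorem 2.6.* Put $n=m_1+\lceil m^2\rho\rceil$, and suppose that the kernel at $n$ generic points is nonzero. Choose a nonzero element whose set of variables is minimal, and replace $G$ by the subgraph induced on that set. We keep the original values of $n$, $\rho$, $k$ and $d$.

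Every nonzero kernel element now involves all the variables. The graph is connected, because the kernel splits over components. It has at least two vertices, because $n\ge m_1$.

**Step 1: Discarding a tight set.** Call $S$ *tight* if $|E(S)|=\rho|S|$; the empty set is tight. The denominator of $\rho$ is at most $d$, so every other set satisfies $|E(S)|\le\rho|S|-1/d$. Let $B$ be a maximal tight proper subset of $V$, and put $Y=V\setminus B$. Then

$$
D(V)-D(B)\le n|Y|,\qquad
D(S)-D(B)\le n|S\setminus B|-\frac{m^2}{d}\quad\text{for }B\subsetneq S\subsetneq V. \tag{A.12}
$$

We show that the equations at vertices of $Y$ force the coefficient of every monomial touching $Y$ to vanish. This contradicts minimality. Monomials in the variables of $B$ alone play no part and are omitted.

List the vertices in order of nondecreasing distance from $B$. If $B$ is empty, use the distance from an arbitrary root $o$. Let $i\in Y$ be the last vertex. For each $j\in Y$ other than the root, let $\sigma(j)$ now denote its earliest neighbor, which precedes $j$. Define $g_j$ by (A.6).

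**Step 2: Specializing $d^2$ points.** We replace $d^2$ of the generic points by limits, one at a time, applying (F1) each time. Each limit forces certain coefficients to vanish, and we delete those monomials before treating the next point.

Choose exponents $v_j>0$, for $j\ne i$, with $v_j>2m_1v_l$ whenever $j$ precedes $l$. For the current point, set $y_i=t$ and $y_j=\tau^{v_j}$ for $j\ne i$, and let $\tau\to\infty$. After rescaling, the rows have the following limits.

- The row at $i$ tends to $g_i'(t)$.
- The row at any other nonroot $j\in Y$ tends to the coefficient of $x_j^bx_{\sigma(j)}^m$, where $b$ is the largest exponent for which this monomial remains.
- If there is a root and some power $x_o^a$ with $a>m$ remains, the row at $o$ tends to the coefficient of the highest such power.

Suppose instead that there is a root and no such power remains. Let $l$ be the second vertex in the list, so that $\sigma(l)=o$.

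- If $l\ne i$, let $x_l^bx_o^m$ be the monomial selected by the row at $l$. The combination $b\,x_o\partial_o-m\,x_l\partial_l$ annihilates this monomial and multiplies $x_l^{b-1}x_o^m$ by $m$. The latter has the next highest order in $\tau$, so its coefficient is the limit of the combined row.
- If $l=i$, the graph is a single edge, and the row at $o$ tends to $\theta_o^m+g_i(t)$.

Each exponent $b$ starts at $m\ge3d^2$ and falls by at most two per point, so $b\ge2$ throughout. The deleted monomials do not depend on $t$, and none of them contributes to $g_i$. The set $\mathcal A_0$ obtained by deleting them from (1.2) is hierarchical.

Each point thus gives $|Y|$ conditions. One or two of them depend on its parameter $t$, and the others delete monomials. Let $c$ be the total number of conditions of the first kind, so that $d^2\le c\le2d^2$. The number of deleted monomials is $d^2|Y|-c$.

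**Step 3: The remaining kernel.** Apply Lemma A.3 to $\mathcal A_0$, with the set $B$ and with $s=n-d^2$. Call the resulting space $K_0$. By (A.12),

$$
e(B)=0,\qquad e(V)\le c,\qquad e(S)\le d^3-\frac{m^2}{d}<-kd\quad\text{for }B\subsetneq S\subsetneq V.
$$

In (A.4) we must therefore have $U=B$ or $U=V$. It follows that

$$
\dim K_0\le\max\{kd,c\}=c .
$$

Now also delete the $m$ monomials $x_i^ax_{\sigma(i)}^m$. The set remains hierarchical, and $e(V)\le c-m\le-d^2<-kd$. Every $S\supsetneq B$ then has $e(S)<-kd$, so (A.3) shows that the kernel is zero. In other words, the map $f\mapsto g_i$ is injective on $K_0$.

Finally, choose the parameters $t$ in succession. Since $g_i$ has no constant term, a condition $g_i'(t)=0$ lowers the dimension of any nonzero subspace of $K_0$ by one, for all but finitely many $t$.

A point with two conditions requires the polynomial $\theta_o^m+g_i$ to have a double zero at $t$. Two linearly independent polynomials have a nonzero Wronskian. So, for all but finitely many $t$, these conditions lower the dimension by two or reduce it to zero.

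The $c$ conditions therefore reduce $K_0$ to zero. This is the required contradiction. The matching lower bound is in Corollary 2.2. ∎

## A.4 Maximum Likelihood

*Proof of Corollary 2.9.* The family (1.1) is regular and minimal. Its maximum likelihood estimator exists if and only if the sample mean of the sufficient statistics lies in the interior of their convex support [Brown, 1986, Chapter 5].

If that mean lies on the boundary, a supporting hyperplane gives a nonzero $f\in F_{\mathcal A}$ that attains its maximum over $[0,1]^d$ at every observation. The observations almost surely lie in the open cube, so $f$ belongs to the kernel (2.1). This has probability zero when $n\ge\mathrm{smt}(G;m_1,m_2)$. The result follows from Corollary 2.2 and Theorems 2.5 and 2.6. ∎

# References

Ådlandsvik, B. (1987). Joins and higher secant varieties. *Mathematica Scandinavica*, 61.

Alexander, J. and Hirschowitz, A. (1995). Polynomial interpolation in several variables. *Journal of Algebraic Geometry*, 4.

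Bernstein, D. I., Dewar, S., Gortler, S. J., Nixon, A., Sitharam, M., and Theran, L. (2024). Maximum likelihood thresholds via graph rigidity. *Annals of Applied Probability*, 34.

Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families*. Institute of Mathematical Statistics.

Chiantini, L. and Ciliberto, C. (2002). Weakly defective varieties. *Transactions of the American Mathematical Society*, 354.

Cruickshank, J., Guler, H., Jackson, B., and Nixon, A. (2020). Rigidity of linearly constrained frameworks. *International Mathematics Research Notices*.

Draisma, J. (2008). A tropical approach to secant dimensions. *Journal of Pure and Applied Algebra*, 212.

Fan, X., Feng, R., Leng, C., and Wu, W. (2026). Weighted score matching on bounded domains: nonparametric density estimation and interaction graph recovery. arXiv:2610.39335.

Forbes, P. G. M. and Lauritzen, S. (2015). Linear estimating equations for exponential families with application to Gaussian linear concentration models. *Linear Algebra and its Applications*, 473.

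Goldberg, A. V. (1984). Finding a maximum density subgraph. Technical report, University of California, Berkeley.

Gross, E. and Sullivant, S. (2018). The maximum likelihood threshold of a graph. *Bernoulli*, 24.

Hakimi, S. L. (1965). On the degrees of the vertices of a directed graph. *Journal of the Franklin Institute*, 279.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, 6.

Janofsky, E. (2015). *Exponential Series Approaches for Nonparametric Graphical Models*. PhD thesis, University of Chicago. arXiv:1506.03537.

Perfect, H. (1969). A generalization of Rado's theorem on independent transversals. *Proceedings of the Cambridge Philosophical Society*, 66.

Rado, R. (1942). A theorem on independence relations. *Quarterly Journal of Mathematics*, 13.

Taveira Blomenhofer, A. and Casarotti, A. (2023). Nondefectivity of invariant secant varieties. arXiv:2312.12335.

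Uhler, C. (2012). Geometry of maximum likelihood estimation in Gaussian graphical models. *Annals of Statistics*, 40.

Yu, S., Drton, M., and Shojaie, A. (2019). Generalized score matching for non-negative data. *Journal of Machine Learning Research*, 20.
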